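# Autoregressive Learning over Finite Classes: The Optimal Horizon Coefficient in Joint KL and the Exact Horizon-Free Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the constants can be in the high-probability oracle inequality $d\le C_{\rm apx}\cdot\mathrm{OPT}+C_{\rm est}\log(|\Pi|/\delta)/n$ for misspecified autoregressive learning. The inequality must hold for all finite classes, finite alphabets and confidence levels. Learners may be improper and computationally unbounded.

For joint KL with per-token log density ratios at most $G$, and each $C_{\rm apx}\ge1$, the best estimation constant at horizon $H$ is $H\psi_G(C_{\rm apx})+O_G(\log H)$. The function $\psi_G$ is explicit and decreases from $\log(2\cosh G-1)$ to $G\tanh(G/2)$.

For every $f$-divergence whose normalized generator is differentiable at $1$ and vanishes only there, a scalar inequality determines exactly which constants work at all horizons. For squared Hellinger distance, they are those with $C_{\rm est}>1$ and $(C_{\rm apx}-2)(C_{\rm est}-1)\ge1$.

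## 1 Introduction

An autoregressive policy $\pi=(\pi_1,\dots,\pi_H)$ generates a sequence with law $P^\pi(u_{1:H})=\prod_h\pi_h(u_h\mid u_{<h})$. A learner observes $n$ independent sequences from an unknown $\pi^\star$ and competes with a finite class $\Pi$, which need not contain $\pi^\star$. Its guarantee usually states that, with probability at least $1-\delta$,

$$d(P^{\pi^\star},P^{\hat\pi})\le \underbrace{C_{\rm apx}\min_{\pi\in\Pi}d(P^{\pi^\star},P^\pi)}_{\text{approximation}}+\underbrace{C_{\rm est}\frac{\log(|\Pi|/\delta)}{n}}_{\text{estimation}}.\tag{1}$$

In squared Hellinger distance, Rohatgi et al. (2025) showed that next-token objectives incur $C_{\rm apx}=\Omega(H)$. The $\rho$-estimator of Baraud et al. (2017) makes both constants $O(1)$. Xu et al. (2025) turned to joint KL under a per-token log-ratio bound $G$, and gave a guarantee with $C_{\rm apx}=O(1)$ and $C_{\rm est}=\tilde O(HG)$. Their lower bounds, including those of their extended paper (Xu et al., 2026), are stated for proper learners. They therefore leave open how far an improper learner can improve that guarantee.

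Work on density aggregation gives partial answers.

- In expectation, progressive mixtures have excess KL at most $\log|\Pi|/(n+1)$ (Yang and Barron, 1999).
- When candidates have pairwise log ratios at most $B$, van der Hoeven et al. (2023) obtain excess KL $O((\log|\Pi|+(B+1)\log(1/\delta))/n)$. Without bounded ratios, the optimal well-specified order is $\log|\Pi|\log(1/\delta)/n$ (Compton et al., 2026).
- In total variation, the optimal approximation factor is $2$ (Chan et al., 2014; Bousquet et al., 2019). It is now attained with a sample size of optimal order (Kale et al., 2026; Aamand et al., 2026).

These results identify the order of the estimation term, or the approximation factor alone. They do not answer the following question:

*Which pairs $(C_{\rm apx},C_{\rm est})$ are possible at all, and how much estimation error does a larger approximation factor save?*

### 1.1 Contributions

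All results concern worst-case finite classes and alphabets, with no computational restriction.

- **An improved joint-KL guarantee.** Under the per-token bound, every $C_{\rm apx}\ge1$ is attainable with $C_{\rm est}=H\psi_G(C_{\rm apx})+2G+4$. Since $\psi_G\le\min\{G,G^2\}$, this also improves the order $HG$ when $G$ is small. (See Theorem 3.1.)
- **A matching lower bound for all learners.** For each fixed $G$, the coefficient $\psi_G(C_{\rm apx})$ of $H$ cannot be reduced. This holds even if $\log|\Pi|$ is given its own coefficient of size $e^{o(H)}$. (See Theorem 3.2.)
- **The exact horizon-free frontier.** For $f$-divergences satisfying the regularity conditions of Section 2, we characterize the constants that work at every horizon. For squared Hellinger distance the frontier is a hyperbola through $(3,2)$. (See Theorem 3.4 and Corollary 3.5.)

Appendix A contains the proofs.

## 2 Problem setting

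Each token lies in a finite alphabet, whose size is unrestricted and may depend on the step. The data are $S_1,\dots,S_n\overset{\rm iid}\sim P^{\pi^\star}$. A learner knows $\Pi$ and $G$, may be randomized, and may output any policy. We use the boundedness condition of Xu et al. (2025), with $G>0$ and $\lambda=e^G$.

**Assumption 1 (Per-token ratio bound).** For every $\pi\in\Pi$, step $h$, prefix $s_h$ and token $u$, we have $\pi_h^\star(u\mid s_h)\le\lambda\,\pi_h(u\mid s_h)$.

Throughout, $f:(0,\infty)\to[0,\infty)$ is convex, satisfies $f(1)=f'(1)=0$, and is positive away from $1$. Let $F(p,q)=qf(p/q)$, extended to $[0,\infty)^2$ by lower semicontinuity. For nonnegative vectors put $D_f(P\|Q)=\sum_xF(P(x),Q(x))$. The choice $f(t)=t\log t-t+1$ gives KL, and $f(t)=(\sqrt t-1)^2$ gives squared Hellinger distance $D_{\rm H}^2$.

It is useful to charge separately for class size and confidence.

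**Definition 2.1.** Let $C\ge0$ and $a,b>0$. The triple $(C,a,b)$ is *attainable at $(H,G)$* if, for all alphabets, finite $\Pi$, $n\ge1$ and $\delta\in(0,1)$, some learner has the following guarantee. For every $\pi^\star$ satisfying Assumption 1, with probability at least $1-\delta$,

$$D_f(P^{\pi^\star}\|P^{\hat\pi})\le C\min_{\pi\in\Pi}D_f(P^{\pi^\star}\|P^\pi)+\frac{a\log|\Pi|+b\log(1/\delta)}{n}.\tag{2}$$

The triple is *weakly attainable* if this holds after adding to the right side a remainder $\varepsilon_n\to0$ that does not depend on the alphabets, $\Pi$, $\pi^\star$ or $\delta$.

Inequality (1) is the case $a=b=C_{\rm est}$. Weak attainability allows, for example, an extra term $H\,\mathrm{polylog}(nH)/n$.

## 3 Main Results

### 3.1 Joint KL: The Optimal Coefficient of the Horizon

Write $\mathrm{kl}$ for the KL divergence between Bernoulli laws. For $C\ge1$ define

$$\psi_G(C)=\max_{0\le t\le1/\lambda}\Big\{\mathrm{kl}(\lambda t\,\|\,t)-C\,\mathrm{kl}\Big(\lambda t\,\Big\|\,1-\frac{1-t}{\lambda}\Big)\Big\}.\tag{3}$$

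Lemma A.3 shows that $\psi_G$ is strictly decreasing, with

$$\psi_G(1)=\log(2\cosh G-1)\le\min\{G,G^2\},\qquad\lim_{C\to\infty}\psi_G(C)=G\tanh(G/2).$$

**Theorem 3.1 (Upper bound in joint KL).** *Let $C\ge1$ and $0<a\le b$ satisfy*

$$\frac{G+2}{a}+\frac{H\psi_G(C)+G+2}{b}\le1.$$

*Then $(C,a,b)$ is attainable at $(H,G)$ for KL, by a deterministic learner that does not depend on $\delta$.*

For example, under Assumption 1 we obtain an oracle inequality with leading constant one:

$$\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\le\min_{\pi\in\Pi}\mathrm{KL}(P^{\pi^\star}\|P^\pi)+\big(H\log(2\cosh G-1)+2G+4\big)\frac{\log(|\Pi|/\delta)}n.$$

For any $\varepsilon>0$, one can instead take $a=(1+1/\varepsilon)(G+2)$ and $b=\max\{a,(1+\varepsilon)(H\psi_G(C)+G+2)\}$. The horizon then multiplies only $\log(1/\delta)$, as Xu et al. (2025) suggest in their remark on the global posterior. The next theorem shows that its coefficient there cannot be lowered.

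**Theorem 3.2 (Lower bound for all learners).** *For each $G>0$ there is $c_G<\infty$ with the following property. If $H\ge2$ and $(C,a,b)$ is weakly attainable at $(H,G)$ for KL, then $C\ge1$ and*

$$b\ \ge\ H\psi_G(C)-c_G\log(2+a).$$

Taking $a=b$ in both theorems gives the frontier for (1).

**Corollary 3.3.** *Let $H\ge2$ and $C_{\rm apx}\ge1$. For joint KL under Assumption 1, the infimum of the attainable constants $C_{\rm est}$ is $H\psi_G(C_{\rm apx})+O_G(\log H)$.*

Approximation and estimation thus trade off strictly, even for improper learners. The saving is limited, however. As $G\to0$, the coefficient of $H$ is asymptotic to $G^2$ at $C_{\rm apx}=1$, and its limit as $C_{\rm apx}\to\infty$ is asymptotic to $G^2/2$.

### 3.2 Horizon-Free Guarantees: An Exact Characterization

**General divergences.** We next ask which constants can be kept fixed as $H$ grows. Define

$$J(s)=a+bs-(a+b)s^{b/(a+b)}.$$

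This function is nonnegative by weighted AM–GM, and $J(1)=J'(1)=0$.

**Theorem 3.4 (Horizon-free frontier).** *Fix $f$ as in Section 2 and any $G>0$. The following are equivalent.*

1. *$(C,a,b)$ is weakly attainable at $(H,G)$ for every $H$.*
2. *For every $r>0$ and every positive random variable $U$ taking at most two values,*
$$\mathbb E f(U)\le C\,\mathbb E\big[rf(U/r)\big]+J(\mathbb EU).\tag{4}$$
3. *At every horizon, guarantee (2) can be achieved for all $\pi^\star$, without Assumption 1.*

In particular, Assumption 1 does not improve any horizon-free constant, however small $G$ is.

**Squared Hellinger distance.** Here the criterion can be solved in closed form.

**Corollary 3.5.** *For $D_{\rm H}^2$, the conditions of Theorem 3.4 hold if and only if*

$$a>1,\qquad b\ge1,\qquad C\ge1+b\Big[\Big(\frac a{a-1}\Big)^{a/b}-1\Big].$$

*For (1), this says $C_{\rm est}>1$ and $(C_{\rm apx}-2)(C_{\rm est}-1)\ge1$.*

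One point on this frontier is

$$D_{\rm H}^2(P^{\pi^\star},P^{\hat\pi})\le3\min_{\pi\in\Pi}D_{\rm H}^2(P^{\pi^\star},P^\pi)+\frac{2\log(|\Pi|/\delta)}n.$$

Neither constant can be reduced without increasing the other. The estimation term equals the well-specified maximum-likelihood bound of Foster et al. (2024), but the inequality holds under arbitrary misspecification.

**Discussion.** Bousquet et al. (2019) asked which $f$-divergences admit constant-factor learning. Within our regularity conditions, Theorem 3.4 answers the version of their question that requires the estimation term in (2). Taking $U\equiv r$ in (4) gives $f\le J$. Hence neither KL nor reverse KL has a horizon-free triple, although both obey an exact chain rule.

The results are statistical, and our learner is not efficient. The hard instances use a large first-token alphabet, $|\Pi|=e^{\Theta(n)}$ and $\delta=e^{-\Theta(n)}$. Better bounds can hold for small classes, small alphabets or fixed confidence. We do not determine the $O_G(\log H)$ term in Corollary 3.3.

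## A Proofs of Main Results

Put $\theta=a/(a+b)$ and $\rho(P,R)=\sum_xP(x)^{1-\theta}R(x)^\theta$. For distributions $P,R$,

$$\mathcal J(P,R):=(a+b)\big(1-\rho(P,R)\big)=\sum_xR(x)\,J\big(P(x)/R(x)\big),$$

where a term with $R(x)=0$ is read as $bP(x)$.

### A.1 Two reductions

Both lemmas below reduce learning to an inequality that involves no samples. The first combines defensive forecasting (Vovk et al., 2005) with a minimax step in the style of Lattimore and Szepesvári (2020). The distribution $R$ in its proof is an Augustin (1978) mean.

**Lemma A.1 (Sufficient condition).** *Let $\mathcal P$ be a set of sequence laws with $D_f(P\|P^\pi)<\infty$ for all $P\in\mathcal P$ and $\pi\in\Pi$. Suppose that for every distribution $R$ there is a distribution $\Gamma(R)$ such that*

$$\mathbb E D_f(\mathbf P\|\Gamma(R))\le C\,\mathbb E D_f(\mathbf P\|P^\pi)+\mathcal J(\mathbb E\mathbf P,R)\tag{5}$$

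*for every $\pi\in\Pi$ and every finitely supported random element $\mathbf P$ of $\mathcal P$. Then a deterministic learner, independent of $\delta$, satisfies (2) whenever $P^{\pi^\star}\in\mathcal P$.*

*Proof.* **(1) One round.** Fix nonnegative weights with $\sum_\pi w_\pi\le1$, and discard the policies of weight zero. We claim that there are a distribution $Q$ and nonnegative functions $e_\pi$ such that

$$\sum_\pi w_\pi e_\pi(x)\le1\quad\text{for all }x,\tag{6}$$

$$\Phi_{P,\pi}(Q,e):=D_f(P\|Q)-C\,D_f(P\|P^\pi)+b\log\mathbb E_P\big[e_\pi^{-a/b}\big]\le0\quad\text{for all }P\in\mathcal P\text{ and }\pi.\tag{7}$$

The pairs $(Q,e)$ satisfying (6) form a nonempty compact convex set. Each $\Phi_{P,\pi}$ is closed, proper and convex, because its last term is a log-sum-exp of the convex functions $-(a/b)\log e_\pi(x)$.

We use Theorem 21.3 of Rockafellar (1970). For any family of closed proper convex functions on a nonempty compact convex set, either some point makes them all nonpositive, or some finite convex combination of them is bounded below by a positive constant. So it suffices to make $\mathbb E\Phi\le0$ for any given finitely supported law on pairs $(P,\pi)$.

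Let $\bar P_\pi$ be the conditional mean of $P$ given $\pi$, taken to be uniform if $\pi$ has probability zero. Choose a distribution $R$ maximizing $\sum_\pi w_\pi\log\rho(\bar P_\pi,R)$, and write $\rho_\pi=\rho(\bar P_\pi,R)>0$. Since $t^\theta$ has infinite slope at zero, $R$ is positive on the support of every $\bar P_\pi$. Set

$$e_\pi=(\bar P_\pi/R)^{1-\theta}/\rho_\pi$$

on the support of $R$, and $e_\pi=0$ elsewhere.

First-order optimality makes $\sum_\pi w_\pi e_\pi$ constant on that support. Since $\mathbb E_Re_\pi=1$, the constant is $\sum_\pi w_\pi$, which proves (6). Also $(1-\theta)a/b=\theta$, so

$$b\log\mathbb E_{\bar P_\pi}\big[e_\pi^{-a/b}\big]=(a+b)\log\rho_\pi\le-\mathcal J(\bar P_\pi,R).$$

Take $Q=\Gamma(R)$. Concavity of the logarithm and (5) give $\mathbb E[\Phi\mid\pi]\le0$, which proves the claim.

**(2) The learner.** Start from $w_\pi=1/|\Pi|$. In round $t$, choose $(Q_t,e_t)$ satisfying (6) and (7), and then multiply each $w_\pi$ by $e_{t,\pi}(S_t)$. Output the policy with law $\frac1n\sum_tQ_t$.

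**(3) Its error.** Let $P=P^{\pi^\star}$, and let $\pi$ be a best comparator. By (7), $m_t:=\mathbb E_P[e_{t,\pi}^{-a/b}]$ is finite, so the weight of $\pi$ stays positive almost surely. By (6), the total weight stays at most one, so $\prod_te_{t,\pi}(S_t)\le|\Pi|$.

The product $\prod_te_{t,\pi}(S_t)^{-a/b}/m_t$ has mean one. With probability at least $1-\delta$ it is at most $1/\delta$, and then

$$\sum_t\big[D_f(P\|Q_t)-C\,D_f(P\|P^\pi)\big]\le-b\sum_t\log m_t\le a\log|\Pi|+b\log(1/\delta).$$

Convexity of $D_f(P\|\cdot)$ gives (2). □

The converse turns a learner into a list decoder, and then applies the sphere-packing change of measure of Shannon et al. (1967). A birthday argument hides the fine structure of the truth, as in Chan et al. (2014) and Bousquet et al. (2019). Here we use the same symbol for a policy and its law.

**Lemma A.2 (Necessary condition).** *Let $R,Q$ and $(P_c)_{c\in\mathbb Z_k}$ be policies of horizon $H-1$, where $R$ has full support. Suppose that at every prefix their conditionals satisfy*

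$$P_c\le\lambda R,\qquad P_c\le\lambda Q,\qquad R\le\lambda Q.\tag{8}$$

*Put $\bar P=\frac1k\sum_cP_c$, and suppose that $L=\frac1k\sum_cD_f(P_c\|R)$ and $A=\frac1k\sum_cD_f(P_c\|Q)$ are finite. If $(C,a,b)$ is weakly attainable at $(H,G)$, then*

$$L\le CA-(a+b)\log\rho(\bar P,R).$$

*Proof.* Let $V=\bar P^{1-\theta}R^\theta/\rho(\bar P,R)$, $I_0=\mathrm{KL}(V\|R)$ and $I_1=\mathrm{KL}(V\|\bar P)$. Then $aI_0+bI_1=-(a+b)\log\rho(\bar P,R)$. Suppose that the conclusion fails, and choose $\gamma>0$ and $L',L''$ with

$$CA+a(I_0+2\gamma)+b(I_1+2\gamma)<L'<L''<L.$$

**(1) Constants.** For an array $q=(q_c)$ of nonnegative vectors, put $\ell(q)=\frac1k\sum_cD_f(R\|q_c)$. Each function $F(R(y),\cdot)$ is convex and vanishes only at $R(y)$. Hence $\ell(q)\to0$ forces $q_c\to R$ for every $c$. By lower semicontinuity, there is $\eta>0$ such that

$$\ell(q)<\eta\quad\Longrightarrow\quad\frac1k\sum_cD_f(P_{c+\xi}\|q_c)\ge L''\ \text{ for all }\xi\in\mathbb Z_k.\tag{9}$$

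Put $\beta=1-L'/L''>0$. Fix $\nu>0$ such that $1/\nu$ is an integer and $\nu(1+L'/\eta)\le\beta/2$. None of these constants depends on $n$.

**(2) The instance.** Set

$$M=\lceil e^{n\nu(I_0+2\gamma)}\rceil,\qquad\delta=e^{-n\nu(I_1+2\gamma)},\qquad N=\lceil n^2/\delta\rceil.$$

Under every policy below, the first token $(z,i,c)$ is uniform on $[1/\nu]^M\times[N]\times\mathbb Z_k$. The remaining tokens are generated as follows.

- Candidate $j\in[M]$ follows $Q$ if $z_j=1$, and $R$ otherwise.
- Truth $(j,\xi)$, with $\xi\in\mathbb Z_k^N$, follows $P_{c+\xi_i}$ if $z_j=1$, and $R$ otherwise.

By (8), every truth satisfies Assumption 1. Its divergence from candidate $j$ is $\nu A$. For large $n$, weak attainability therefore gives a learner whose error is at most $\nu L'$ with probability at least $1-\delta$, under every truth.

**(3) A short list.** Let $\mu$ be the uniform law of $\omega=(z,i)$, and let $T_j=\{\omega:z_j=1\}$. From the learner's output define

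$$q^\omega_c(y)=\frac{k\,P^{\hat\pi}(\omega,c,y)}{\mu(\omega)},\qquad\mathcal F=\{\omega:\ell(q^\omega)\ge\eta\},$$

$$\mathcal L=\{j:\mu(\mathcal F\cap T_j)-\nu\mu(\mathcal F)\ge\nu\beta/2\}.$$

The functions $\mathbf 1_{T_j}-\nu$ are orthogonal in $L^2(\mu)$, with squared norms at most $\nu$. Bessel's inequality gives $|\mathcal L|\le4/(\nu\beta^2)$ for every output.

Suppose that the error under truth $(j,\xi)$ is at most $\nu L'$. Homogeneity of $F$ and (9) give

$$\eta\,\mu(\mathcal F\setminus T_j)+L''\mu(T_j\setminus\mathcal F)\le\nu L'.$$

Thus $\mu(\mathcal F)\le\nu(1+L'/\eta)\le\beta/2$ and $\mu(\mathcal F\cap T_j)\ge\nu\beta$. It follows that $j\in\mathcal L$.

**(4) Change of measure.** Let $\mathbb P_0$ denote sampling from the policy that always follows $R$ after the first token. The bound on $|\mathcal L|$ yields an index $j$ with

$$\mathbb P_0(j\in\mathcal L)\le\frac4{\nu\beta^2M}.$$

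Let $\mathbb P_1$ and $\mathbb V$ denote sampling from the policies that follow $\bar P$ and $V$, respectively, when $z_j=1$, and follow $R$ otherwise. Average the truths $(j,\xi)$ over uniform $\xi$. Given that the $n$ sampled indices $i$ are distinct, the data have the same law as under $\mathbb P_1$. Hence

$$\mathbb P_1(j\notin\mathcal L)\le\delta+n^2/N\le2\delta.$$

Under $\mathbb V$, the one-sample log likelihood ratios against $\mathbb P_0$ and $\mathbb P_1$ have means $\nu I_0$ and $\nu I_1$. Their laws do not depend on $n$. By the law of large numbers,

$$1=\mathbb V(j\in\mathcal L)+\mathbb V(j\notin\mathcal L)\le o(1)+\frac{4e^{n\nu(I_0+\gamma)}}{\nu\beta^2M}+2\delta e^{n\nu(I_1+\gamma)}.$$

The right side tends to zero, a contradiction. □

### A.2 Proofs from subsection 3.1

We first identify $\psi_G$ as a one-token extremum. The reduction to two outcomes resembles the staircase arguments of Kairouz et al. (2016).

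**Lemma A.3.** *Let $C\ge1$. If distributions $p,d,q$ satisfy $p\le\lambda d$ and $d\le\lambda q$, then*

$$\mathrm{KL}(p\|d)-C\,\mathrm{KL}(p\|q)\le\psi_G(C).$$

*Equality holds for a binary triple that also satisfies $p\le\lambda q$ and has $d$ of full support. Moreover, $\psi_G$ has the properties listed after (3).*

*Proof.* At each outcome $p/\lambda\le d\le\lambda q$, so $d=\alpha p/\lambda+(1-\alpha)\lambda q$ for some $\alpha\in[0,1]$. Split the outcome in two, with mass triples

$$\alpha\,(p,\ p/\lambda,\ q)\qquad\text{and}\qquad(1-\alpha)\,(p,\ \lambda q,\ q).$$

This preserves $\mathrm{KL}(p\|q)$ and, by data processing, does not decrease $\mathrm{KL}(p\|d)$.

Merging all outcomes of the first kind preserves $\mathrm{KL}(p\|d)$ and does not increase $\mathrm{KL}(p\|q)$. An outcome of the second kind, with masses $(p,\lambda q,q)$, contributes $-Gp-(C-1)p\log(p/q)$ to the objective. By the log-sum inequality, merging these outcomes cannot decrease the objective.

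We are left with Bernoulli laws $p,d,q$ of parameters $\lambda t$, $t$ and $1-(1-t)/\lambda$, for some $t\in[0,1/\lambda]$. This proves the bound. Each such triple satisfies $p\le\lambda d$, $d\le\lambda q$ and $p\le\lambda q$.

The laws $p$ and $q$ coincide only at $t_0=1/(1+\lambda)$, where the objective equals $G\tanh(G/2)>0$. Compactness gives the stated limit as $C\to\infty$. The objective is negative at $t=0$, so every maximizer has $d$ of full support.

The function $\mathrm{kl}(\lambda t\|t)$ is convex, vanishes at $0$ and is positive at $t_0$, so its derivative at $t_0$ is positive. The subtracted term has derivative zero there. Thus $t_0$ is never a maximizer, and $\psi_G$ is strictly decreasing.

For $C=1$ and $t>0$, Jensen's inequality bounds the objective by $\log\sum pq/d=\log(\lambda-1+1/\lambda)$, with equality at $t=1/\lambda$. Finally, $2\cosh G-1\le e^G$, and comparing power series gives $2\cosh G-1\le e^{G^2}$. □

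*Proof of Theorem 3.1.* Let $\mathcal P$ be the set of laws of policies satisfying Assumption 1, which we may assume is nonempty. We verify (5). Put $K=G+2$ and $B=H\psi_G(C)$.

**(1) Projecting each conditional.** At each prefix let $m(u)=\min_\pi\pi_h(u\mid s_h)$, and let $\mathcal B$ be the set of distributions $d$ with $m\le d\le\lambda m$. This set is nonempty because $\sum m\le1\le\lambda\sum m$.

Let $r$ be the conditional of $R$ at this prefix, chosen arbitrarily if the prefix has probability zero. Define the conditional of $\Gamma(R)$ as a reverse information projection (Li, 1999):

$$d\in\arg\max_{d'\in\mathcal B}\sum_{u:\,m(u)>0}r(u)\log d'(u).$$

The set $\mathcal P$ is convex, since the conditionals of a mixture are convex combinations of the component conditionals. The map $P\mapsto\mathrm{KL}(P\|\Gamma(R))-C\,\mathrm{KL}(P\|P^\pi)$ is finite on $\mathcal P$, and it is concave because $C\ge1$. So it suffices to prove (5) for a deterministic $P\in\mathcal P$.

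**(2) One token.** Let $p,q$ be the conditionals of $P,\pi$ at a prefix, so that $p\le\lambda m$ and $q\ge m$. We claim that

$$\mathrm{KL}(p\|d)-C\,\mathrm{KL}(p\|q)\le\min\{\psi_G(C),\ K D_{\rm H}^2(p,r)\}.\tag{10}$$

The first bound is Lemma A.3, because $p\le\lambda m\le\lambda d$ and $d\le\lambda m\le\lambda q$.

For the second bound, consider the coordinatewise intervals

$$\big[\max\{m,\min(p,q)\},\ \min\{\lambda m,\max(p,q)\}\big].$$

They are nonempty. Their left endpoints are at most $q$ and their right endpoints are at least $p$, so they contain a probability vector $q'$. This vector lies in $\mathcal B$, and it lies coordinatewise between $p$ and $q$. Since $F(p(u),\cdot)$ is convex with minimum at $p(u)$, we get $\mathrm{KL}(p\|q')\le\mathrm{KL}(p\|q)$.

On $\{m>0\}$ put $g=q'/d\in(0,\lambda]$. Optimality of $d$ gives $\sum r(g-1)\le0$. As $C\ge1$, the left side of (10) is therefore at most

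$$\sum p\log g\le\sum\big[p\log g-r(g-1)\big].$$

It remains to show that each summand is at most $K(\sqrt p-\sqrt r)^2$. With $v=\log g\le G$, this says

$$(K-v)p-2K\sqrt{pr}+(K+e^v-1)r\ge0.$$

This quadratic form in $(\sqrt p,\sqrt r)$ has positive diagonal entries and determinant $K(e^v-1-v)-v(e^v-1)$. There are two cases.

- If $v\ge0$, then $K\ge v+2$, so the determinant is at least $2(e^v-1-v)-v^2\ge0$.
- If $v\le0$, then $K\ge2$, so it is at least $(2-v)e^v-2-v$. This function is nonincreasing and vanishes at zero, so it is nonnegative here.

This proves (10).

**(3) Summing along the sequence.** We use the exponential supermartingale of the Hellinger process (Jacod and Shiryaev, 2003). Draw $S\sim P$, and let $p_h,r_h$ be the conditionals along $S$. Put

$$T=\sum_hD_{\rm H}^2(p_h,r_h),\qquad Y=\big(R(S)/P(S)\big)^\theta,\qquad\rho=\rho(P,R)=\mathbb EY.$$

The chain rule and (10) give

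$$\mathrm{KL}(P\|\Gamma(R))-C\,\mathrm{KL}(P\|P^\pi)\le\mathbb E\min\{B,KT\}.$$

Since $\theta\le1/2$, weighted AM–GM gives

$$p^{1-\theta}r^\theta\le(1-2\theta)p+2\theta\sqrt{pr}.\tag{11}$$

Summing over tokens yields $\sum p_h^{1-\theta}r_h^\theta\le1-\theta D_{\rm H}^2(p_h,r_h)\le e^{-\theta D_{\rm H}^2(p_h,r_h)}$. Iterating over $h$ gives $\mathbb E[Ye^{\theta T}]\le1$, and hence $\theta\,\mathbb E[YT]\le1-\rho$.

Let $W=1-\theta-Y+\theta Y^{1/\theta}$. Weighted AM–GM gives $W\ge0$, and $\mathbb EY^{1/\theta}\le1$ gives $\mathbb EW\le1-\rho$. Since $W+Y\ge1-\theta$,

$$(1-\theta)\min\{B,KT\}\le BW+KTY.$$

Taking expectations,

$$\mathbb E\min\{B,KT\}\le\frac{B+K/\theta}{1-\theta}(1-\rho)=\Big(\frac{B+K}b+\frac Ka\Big)\mathcal J(P,R)\le\mathcal J(P,R).$$

This is (5), and Lemma A.1 completes the proof. □

For the lower bound, we need an event that is far likelier under $P$ than under $R$, while the two laws almost agree elsewhere. Assumption 1 prevents a single token from creating it. We create it with a random walk that stops when the likelihood ratio returns to one.

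*Proof of Theorem 3.2.* First take $R=Q$ uniform on binary sequences, and let $P_0,P_1$ bias the first bit slightly in opposite directions. Then $\bar P=R$ and $L=A>0$, so Lemma A.2 gives $C\ge1$.

Now fix an integer $0\le\ell\le H-2$ and a small $\epsilon>0$. Define binary policies $P,Q,R$ of horizon $H-1$ in three stages. Every conditional not specified below is uniform.

1. The first bit equals one with probability $\lambda\epsilon$ under $P$ and $Q$, and with probability $\epsilon$ under $R$. If it equals one, start a counter at $1$.
2. For the next $\ell$ steps, while the counter is positive, each bit moves it up or down by one. The upward probability is $\lambda/(1+\lambda)$ under $P$ and $Q$, and $1/(1+\lambda)$ under $R$. Let $\mathcal E$ be the event that the counter starts and remains positive throughout.
3. On $\mathcal E$, the remaining $H-2-\ell$ bits are independent. Their laws under $P,R,Q$ are the extremal $p,d,q$ of Lemma A.3, respectively.

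Condition (8) holds for small $\epsilon$. During stage 2 the prefix likelihood ratio $P/R$ equals $\lambda^{\text{counter}}$. Sequences on which the counter reaches zero therefore have equal probability under $P$ and $R$, and so

$$P(\mathcal E)-R(\mathcal E)=(\lambda-1)\epsilon.$$

Survival requires the $\ell$ increments to have a nonnegative sum. Under $R$, an increment $X$ satisfies $\mathbb E\lambda^{X/2}=1/\cosh(G/2)$. Markov's inequality gives $R(\mathcal E)\le\epsilon\cosh(G/2)^{-\ell}$.

The policies $P$ and $Q$ agree outside stage 3, so the chain rule yields

$$\mathrm{KL}(P\|R)-C\,\mathrm{KL}(P\|Q)\ge P(\mathcal E)(H-2-\ell)\psi_G(C).$$

When the first bit is zero, $P/R=1+O(\epsilon)$. Using $J(s)\le a+bs$ on $\mathcal E$, we obtain

$$-(a+b)\log\rho(P,R)=\mathcal J(P,R)+O(\epsilon^2)\le aR(\mathcal E)+bP(\mathcal E)+O(\epsilon^2).$$

Apply Lemma A.2 with $k=1$, divide by $P(\mathcal E)\ge(\lambda-1)\epsilon$, and let $\epsilon\to0$. This gives

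$$b\ge(H-2-\ell)\psi_G(C)-\frac{a\cosh(G/2)^{-\ell}}{\lambda-1}.$$

The same inequality holds trivially when $\ell>H-2$. To finish, take $\ell=\lceil\log(2+a)/\log\cosh(G/2)\rceil$ and use $\psi_G(C)\le G$. □

### A.3 Proofs from subsection 3.2

*Proof of Theorem 3.4.* The implication 3 ⇒ 1 is immediate.

**2 ⇒ 3.** Taking $U\equiv r$ gives $f\le J$. Hence $F(p,q)\le bp+aq$, and $F$ is finite and continuous on $[0,\infty)^2$. Every finitely supported law is a mixture of laws with the same mean and at most two atoms. Together with continuity, this extends (4) to all finitely supported $U\ge0$ and all $r\ge0$.

We verify (5) with $\mathcal P$ the set of all sequence laws and $\Gamma(R)=R$. Where $R(x)>0$, apply (4) with $U=\mathbf P(x)/R(x)$ and $r=P^\pi(x)/R(x)$, and multiply by $R(x)$. Where $R(x)=0$, use $F(p,0)\le bp$. Summing over $x$ gives (5), so Lemma A.1 applies.

**1 ⇒ 2.** Fix $r>0$ and $U\in\{u_-,u_+\}$ with mean $s$, where $0<u_-\le s\le u_+$. For $x\in[0,1]$ put

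$$s(x)=1+x(s-1),\qquad r(x)=1+x(r-1).$$

Let $\Delta$ be the reciprocal of a large integer. We construct policies of horizon $H-1$.

Under $R$, the first token is a flag that is raised with probability $\epsilon$. The other tokens are independent fair signs $\sigma_h$. Fix a hidden vector $c\in\{\pm1\}^{H-2}$. When the flag is raised, start at $x=\Delta$ and $u=s(\Delta)$, and process each sign as follows.

- If $0<x<1$, replace $x$ by $x+\Delta\sigma_h$ and set $u=s(x)$.
- If $x=0$, change nothing.
- If $x=1$, keep $x$ and replace $u$ by $u+c_h\sigma_h\min\{\Delta,\ u-u_-,\ u_+-u\}$.

Under $R$, both $u$ and $r(x)$ are martingales. They are bounded, are bounded away from zero, and have increments $O(\Delta)$.

On flagged sequences, define $P_c/R$ and $Q/R$ to be the terminal values of $u$ and $r(x)$. On unflagged sequences, let these ratios be the constants $1+O(\epsilon)$ required by normalization. For small enough $\Delta$ and $\epsilon$, independently of $H$, all conditional ratios $P_c/R$ and $Q/R$ lie in $[\lambda^{-1/2},\lambda^{1/2}]$. Thus (8) holds.

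With the observed signs fixed, the updates at $x=1$ form a martingale in the uniform hidden signs $c_h$. Therefore $\bar P/R=s(x)$ on flagged sequences.

Apply Lemma A.2 with $k=2^{H-2}$. Unflagged sequences contribute $o(\epsilon)$ to each term, since $f$ and $J$ vanish to first order at $1$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives

$$\mathbb Ef(u)\le C\,\mathbb EF(u,r(x))+\mathbb EJ(s(x)),\tag{12}$$

where $(u,x)$ are the terminal values under $R$, given a raised flag.

Now let $H\to\infty$. The walk $x$ is absorbed at $0$ with probability $1-\Delta$, and then all three integrands vanish. It is absorbed at $1$ with probability $\Delta$. In that case the bounded martingale $u$ continues from $s$ and converges. Its increments tend to zero, so its limit lies in $\{u_-,u_+\}$. The limit has mean $s$, and hence has the law of $U$. By bounded convergence, (12) tends to $\Delta$ times (4). □

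*Proof of Corollary 3.5.* Fix $s=\mathbb EU$. Over positive laws with at most two atoms, $\mu=\mathbb E\sqrt U$ ranges over $(0,\sqrt s]$. We have

$$\mathbb E(\sqrt U-1)^2=s+1-2\mu,\qquad\min_{r>0}\mathbb E(\sqrt U-\sqrt r)^2=s-\mu^2.$$

So (4) says that $s+1-2\mu-C(s-\mu^2)\le J(s)$. The left side is convex in $\mu$, so this is equivalent to the two endpoint conditions

$$(\sqrt s-1)^2\le J(s)\qquad\text{and}\qquad1\le(C-1)s+J(s)\qquad\text{for all }s>0.$$

Letting $s\to0$ and $s\to\infty$ shows that the first condition requires $a,b\ge1$. This also suffices, because (11) and its symmetric version give $J(s)\ge\min\{a,b\}(\sqrt s-1)^2$.

At $s=1$, the second condition requires $C\ge2$. For $C\ge1$, its right side is minimized where $bs^{-a/(a+b)}=b+C-1$, and the minimum is

$$a\Big[1-\Big(\frac b{b+C-1}\Big)^{b/a}\Big].$$

This is at least one exactly when $a>1$ and $C\ge1+b\big[(a/(a-1))^{a/b}-1\big]$. For $a=b$, the bound becomes $C\ge2+1/(a-1)$. □
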